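# Waiting for the Cost-to-Go: Tight Lower Bounds for Adversarial MDP with Step-Wise Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay-Adapted Policy Optimization (DAPO; Lancewicki et al., 2023) learns from the realized cost-to-go. If the $H$ costs of an episode arrive at different times, it must wait for the slowest. We determine how much of this wait can be avoided. Let the cost of step $h$ be delayed by $d_h$ episodes. Our main result is that every learner that ignores the order of past costs, including Follow-The-Regularized-Leader with any regularizer, has regret $\Omega(\sqrt{HK\sum_h d_h})$ over sufficiently many episodes $K$. This holds with two states and full information. The bound is tight for this class, but the class is suboptimal: the minimax delay term is $\sum_h\sqrt{Kd_h}$ up to logarithms, and we attain it with bandit feedback. With one late step, waiting thus loses a factor $H$ and ignoring order loses a factor $\sqrt H$. For linear $Q$-functions we attain the same rate when transitions are known, and show that it can fail by a factor of nearly $H$ when they are not.

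## 1 Introduction

The costs of an episode rarely arrive together. In a recommendation session, a click is recorded within seconds, while a purchase may take weeks. The theory of adversarial MDPs with delayed feedback nevertheless gives each episode a single delay. Its guarantees then apply only with $D=\sum_k\max_h d^k_h$, where $d^k_h$ is the delay of step $h$ in episode $k$.

For Policy Optimization (PO), this maximum is built into the algorithm. DAPO estimates $Q$-functions by summing costs along the trajectory, so one missing cost blocks the update. Its delay term is $\tilde O(H^3\sqrt D)$ in tabular MDPs and $\tilde O(H^2D^{3/4})$ with linear $Q$-functions. Follow-The-Regularized-Leader (FTRL) improves the tabular term to $\tilde O(H\sqrt D)$ (van der Hoeven et al., 2023). This matches the lower bound of Lancewicki et al. (2022), but that bound delays every step.

The obvious repair is to add each cost to a running total as soon as it arrives. We show that this repair cannot be optimal, however the totals are used.

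**Our Contributions.** For fixed delays $d^k_h=d_h$, define the power means
$$\bar d_r=\Big(\frac1H\sum_{h=1}^H(d_h+1)^r\Big)^{1/r},\qquad \bar d_\infty=\max_h\,(d_h+1).$$
Three kinds of learners pay for three different means. The table gives their optimal full-information regret with known transitions, for large $K$ and up to logarithmic factors.

| Learner | Optimal regret | One step has delay $d\ge H^2$ |
|---|---|---|
| Waits for the whole episode, as DAPO does | $H\sqrt{K\bar d_\infty}$ | $H\sqrt{Kd}$ |
| Uses costs on arrival, ignores their order | $H\sqrt{K\bar d_1}$ | $\sqrt{HKd}$ |
| Unrestricted | $H\sqrt{K\bar d_{1/2}}$ | $\sqrt{Kd}$ |

The first row follows from earlier work. We prove the other two and then turn to function approximation.

1. *Lower bound.* The second row is our main result (Theorem 3.3). It assumes no convexity, smoothness or monotonicity of the learner.
2. *Matching algorithm.* We attain the delay term of the third row with bandit feedback, unrestricted delays and unknown transitions (Theorem 4.1).
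3. *Linear-$Q$.* The third row remains attainable with known transitions (Theorem 5.1). With unknown transitions, one late step can force regret $\Omega(H\sqrt D)$ on every learner (Theorem 5.2).

Two difficulties are specific to step-wise delays. In the lower bound, the learner may compare fast and slow totals to infer the current trend, so the construction must hide this information. In the upper bound, an episode's early costs change the policy before its late costs arrive. The policy is then correlated with the pending estimators, which breaks the usual drift analysis.

### 1.1 Additional Related Work

With one delay per episode and unknown transitions, Zierahn et al. (2025) obtain a delay term $\tilde O(H\sqrt D)$ plus a term linear in the maximal delay. Kulkarni et al. (2026) obtain $\tilde O(H^3\sqrt D)$ in tabular MDPs and $\tilde O(n^{3/2}H^3\sqrt D)$ in $n$-dimensional linear MDPs. Without delay, Li & Tsuchiya (2026) attain the minimax leading term.

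In bandits, Cesa-Bianchi et al. (2018) spread each loss anonymously over a window, and van der Hoeven & Cesa-Bianchi (2022) let the delay depend on the arm. Here a single decision incurs several labeled costs with different delays. We know of no earlier tight bounds for this setting.

## 2 Preliminaries

An adversarial MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial state $s_{\rm init}$ and transition function $p$. An oblivious adversary picks costs $c^k_h(s,a)\in[0,1]$ and delays $d^k_h\ge0$.

Let $q^\pi_h(s,a)$ be the probability that policy $\pi$ visits $(s,a)$ at step $h$, and let $Q^\pi_h(s,a;c)$ be its expected cost-to-go. Write $q^k$ for the occupancy measure of the policy $\pi^k$ played in episode $k$, and $q^*$ for that of the best fixed policy $\pi^*$. The regret is
$$R_K=\sum_{k=1}^K\sum_{h=1}^H\langle q^k_h-q^*_h,c^k_h\rangle .$$

The learner sees its trajectory immediately. The feedback of step $h$ arrives at the end of episode $k+d^k_h$, labeled by $(k,h)$. It is the number $c^k_h(s^k_h,a^k_h)$ under *bandit feedback*, and the table $c^k_h$ under *full information*. When $d^k_h$ does not depend on $h$, this is the protocol of Lancewicki et al. (2023).

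**Assumption 2.1 (Linear-$Q$).** There are known features $\phi_h(s,a)\in\mathbb R^n$ of norm at most $1$. For all $k,\pi,h$, some $\theta^{k,\pi}_h$ of norm at most $H\sqrt n$ satisfies $Q^\pi_h(s,a;c^k)=\phi_h(s,a)^\top\theta^{k,\pi}_h$ at every pair $(s,a)$ reachable at step $h$.

Lancewicki et al. (2023) impose this identity on unreachable pairs too. The difference matters only for Theorem 5.2.

**Additional notations.** The total delay of step $h$ is $D_h=\sum_kd^k_h$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $(x)_+=\max\{x,0\}$.

**Simplifying assumptions.** The state space is finite. Learning rates may depend on $K$ and on the totals $D_h$. In the analysis, feedback due after episode $K$ is delivered at the end of episode $K$, which does not affect play.

## 3 Lower Bounds for Tabular MDP

In this section delays are fixed, transitions are known and the learner has full information. Complete proofs are in Appendix A. We start with a baseline, obtained by applying the block argument of Weinberger & Ordentlich (2002) to each step.

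**Proposition 3.1.** *If $K\ge\bar d_\infty$, every learner has $\mathbb E[R_K]\ge\frac14H\sqrt{K\bar d_{1/2}}$ on some MDP with one state and two actions.*

A learner that waits for whole episodes effectively has delay $\max_hd_h$ at every step. For it, the proposition gives $\frac14H\sqrt{K\bar d_\infty}$. We now consider learners that do not wait.

**Definition 3.2.** A learner is *order-blind* if $\pi^k$ is a function of $k$, a random seed, and the $H$ multisets $\{c^j_h:j+d_h<k\}$. The function may depend on $p$, $K$ and the delays.

The class contains FTRL and Follow-The-Perturbed-Leader with any regularizer or perturbation. Learning rates may differ between steps, vary with time, or adapt to each step's sums of squared costs.

Our hard instance is the *two-track MDP*. Its states and actions are $\{+,-\}$. The first action selects a state, or track, where the agent stays for the rest of the episode. On this MDP, exponential-weights PO with exact $Q$-values is also order-blind if it credits each cost on arrival.

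**Theorem 3.3.** *There are absolute constants $c,C>0$ such that the following holds for all $H\ge2$, all fixed delays and all $K\ge CH^6\bar d_1$. For every order-blind learner, some sequence of $\{0,1\}$-valued costs on the two-track MDP gives*
$$\mathbb E[R_K]\ge c\,H\sqrt{K\bar d_1}=c\sqrt{HK\textstyle\sum_h(d_h+1)} .$$

With one step of delay $d\ge H^2$, this is $\Omega(\sqrt{HKd})$, while Theorem 4.1 gives $O(\sqrt{Kd})$ on the same MDP from bandit feedback. Without delay, a suitable regularizer is nearly optimal for a broad class of online linear problems (Srebro et al., 2011). With step-wise delays, every regularizer can lose a polynomial factor on a choice between just two options.

The theorem concerns exact costs. It does not formally cover importance-weighted estimates, which can encode order. It does rule out any better FTRL guarantee whose proof also applies to exact costs.

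*Proof sketch of Theorem 3.3.* With binary costs, the learner sees only $H$ counters. We first drive them to a random point whose sum is moderate but whose coordinates are spread very widely. Small moves around this point are then almost invisible, except through their effect on the sum.

Low regret on slowly drifting costs forces the learner to follow the leading track when the sum is far from zero. If its worst-case regret is well below $W$, its average response must therefore increase with the sum at rate $\Omega(1/W)$.

Now let the better track alternate slowly. Because of the delays, the observed sum is too low by about $\sum_hd_h$ while it rises, and too high by as much while it falls. The learner leans toward the wrong track in both cases, and loses about $H\sum_hd_h/W$ per episode. Taking $W^2=HK\sum_hd_h$ gives the theorem. ∎

The bound cannot be raised by more than a logarithmic factor.

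**Proposition 3.4.** *In every tabular MDP, FTRL with suitably weighted entropy has $R_K\le H\sqrt{8K\bar d_1\ln(SA)}$.*

## 4 A Matching Algorithm for Tabular MDP

Algorithm 1 keeps a separate distribution $y_h$ over state-action pairs for each step. These distributions need not be consistent with any policy. The learner plays the closest consistent collection, giving less weight to steps with more pending feedback. Each $y_h$ then moves slightly toward what was played. This last move makes the algorithm sensitive to order.

Let $\mathcal P^k$ be a confidence set for $p$, and let $\mathcal Q^k=\{q^{\pi,p'}:\pi\text{ a policy},\ p'\in\mathcal P^k\}$ be the corresponding occupancy measures. With known transitions, $\mathcal P^k=\{p\}$. Otherwise we use the Bernstein sets of Jin et al. (2020), built from all past trajectories.

> **Algorithm 1: Step-Wise Consensus (Tabular)**
>
> **Initialization:** each $y_h$ is uniform over state-action pairs.
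>
> For $k=1,\dots,K$:
>
> 1. Let $\sigma^k_h=|\{j\le k:j+d^j_h\ge k\}|$, $\ \alpha^k_h=1/(2\sigma^k_h)$ and $w^k_h=\alpha^k_h/\eta_h$.
> 2. Compute $x^k=\arg\min_{x\in\mathcal Q^k}\sum_hw^k_h\,\mathrm{KL}(x_h\|y_h)$.
> 3. Play $\pi^k_h(a|s)\propto x^k_h(s,a)$. Store $u^k_h(s,a)=\max_{p'\in\mathcal P^k}q_h^{\pi^k,p'}(s,a)$.
> 4. *Averaging.* Set $y_h\leftarrow(1-\alpha^k_h)y_h+\alpha^k_hx^k_h$ for every $h$.
> 5. *Arrivals.* For each $(j,h)$ with $j+d^j_h=k$, in turn, let $i=(s^j_h,a^j_h)$. Multiply $y_h(i)$ by $\exp\big(-\eta_hc^j_h(i)/\max\{u^j_h(i),y_h(i)\}\big)$ and renormalize $y_h$.

The maximum in the denominator is the delay adaptation of Jin et al. (2022) and Lancewicki et al. (2023). Playing a long step while retaining a short one resembles the delayed optimistic method of Hsieh et al. (2022). Recombining old iterates also appears in Huang et al. (2023).

**Theorem 4.1.** *Set $\eta_h=\sqrt{\ln(SA)/(2(SAK+D_h))}$. With bandit feedback, unrestricted step-wise delays and known transitions, Algorithm 1 guarantees*
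$$\mathbb E[R_K]\le\sum_{h=1}^H\sqrt{8(SAK+D_h)\ln(SA)} .$$
*With unknown transitions, the bound increases by $\tilde O(H^2S\sqrt{AK}+H^3S^3A)$.*

By Proposition 3.1, the delay term $\sum_h\sqrt{D_h}$ is optimal up to $\sqrt{\ln(SA)}$. Each step pays only for its own delay, although the dynamics couple all of them. With one delay per episode, the term is $\tilde O(H\sqrt D)$ with no dependence on the maximal delay, even for unknown transitions. This uses the fact that trajectories are observed immediately.

*Proof sketch of Theorem 4.1.* We track $\Phi=\sum_h\mathrm{KL}(q^*_h\|y_h)/\eta_h$. Arrivals change $\Phi$ as in exponential weights, up to a term DRIFT that measures how much weight a pair lost while its cost was pending. Fast steps can cause large drift at a slow step, but only through averaging. Each averaging step lowers $\Phi$ by at least $\sum_hw^k_h\mathrm{KL}(x^k_h\|y_h)$, which pays for that drift. We bound DRIFT pathwise, so correlations within an episode do no harm. The full proof is in Appendix B. ∎

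## 5 Step-Wise Delays for Linear-$Q$

Under Assumption 2.1, the cost-to-go is linear in $\phi$ but individual costs need not be. Waiting may therefore seem unavoidable. It can be avoided when the dynamics are known.

**Theorem 5.1.** *Under Assumption 2.1, with known transitions, fixed delays and bandit feedback, there is a learner with*
$$\mathbb E[R_K]\le19\sum_{h=1}^H\sqrt{K(n+d_h)\ln(2nAH^2)} .$$

The MDP of Proposition 3.1 is Linear-$Q$ with $n=2$, so the delay term is again optimal up to the logarithm. For equal delays the bound is $\tilde O(H\sqrt{nK}+H\sqrt D)$, compared with DAPO's $\tilde O(H^3n^{5/4}K^{3/4}+H^2D^{3/4})$. However, our learner needs $p$ itself rather than a simulator, and its computation scales with $S$. The proof is in Appendix C.

Without $p$, this improvement can fail even if simulator calls are allowed. A call returns a next state for any chosen step, state and action.

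**Theorem 5.2.** *Let $H\ge3$, $K\ge d\ge1$, $A\ge2(d+N)$ and $n\ge16H^2\ln A$. Delay only the last cost of each of the first $d$ episodes, by $d$, so that $D=D_H\le d^2$. Every learner that does not know $p$ and makes at most $N$ simulator calls has, on some MDP satisfying Assumption 2.1,*
$$\mathbb E[R_K]\ge\tfrac14(H-2)\,d\ge\tfrac14(H-2)\sqrt D .$$

For $K=d\ge H^2n$ and $A$ polynomial in $d$, Theorem 5.1 gives $O(d\sqrt{\ln d})$ on the same instances. Knowing $p$ thus saves a factor of nearly $H$. The construction uses the nearly orthogonal features of Du et al. (2020) and Lattimore et al. (2020), with the late cost playing the role of their misspecification.

*Proof.* Put $G=H-2$. Draw $v_1,\dots,v_A$ uniformly from $\{\pm(n-2)^{-1/2}\}^{n-2}$. By Hoeffding's inequality, a given pair has $|\langle v_a,v_b\rangle|>1/(2G)$ with probability at most $2e^{-(n-2)/(8G^2)}\le2/A^2$. By a union bound, we may fix vectors for which no pair does.

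Choose $a^*$ uniformly. A first action $a\ne a^*$ leads to an absorbing state $s_a$, and $a^*$ leads to an absorbing state $s_\circ$. The state $s_{a^*}$ is unreachable. The costs are:

- $0$ at step $1$;
- $1$ at $s_a$ and $0$ at $s_\circ$, for steps $2,\dots,H-1$;
- $\frac12-G\langle v_a,v_{a^*}\rangle\in[0,1]$ at $s_a$ with $a\ne a^*$, and $\frac12$ elsewhere, for step $H$.

Give the feature $(1,0,v_a)/\sqrt2$ to $(s_{\rm init},a)$ and to $s_a$, and give $(0,1,0)$ to $s_\circ$. For every first action, including $a^*$,
$$Q_1(s_{\rm init},a)=G+\tfrac12-G\langle v_a,v_{a^*}\rangle .$$
For $h\ge2$, the value is $H-h+\frac12-G\langle v_a,v_{a^*}\rangle$ at a reachable $s_a$, and $\frac12$ at $s_\circ$. Hence Assumption 2.1 holds with parameters of norm at most $3H$.

During the first $d$ episodes, the learner's observations do not depend on $a^*$ until it tries $a^*$ as a first action, in play or in the simulator. It tries at most $d+N\le A/2$ first actions, so it misses $a^*$ with probability at least $\frac12$. Every other first action costs at least $G-\frac12\ge G/2$ more than $a^*$. The expected regret is therefore at least $Gd/4$. ∎

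## 6 Future Work

Our algorithms solve a convex program and are analyzed in expectation, whereas DAPO has local updates and high-probability guarantees. We do not know whether a local method can attain $\sum_h\sqrt{D_h}$. For unknown transitions, it remains to combine this delay term with the minimax non-delayed term. For Linear-$Q$, we leave open whether Theorem 5.1 extends to unrestricted delays. Finally, the construction of Theorem 5.2 violates linearity at one unreachable state, so it does not settle the case where linearity is required everywhere.

# Appendix

## A Lower Bounds for (Tabular) Adversarial MDP

### A.1 The construction

**Reductions.** Let $\Lambda=\sum_hd_h$. We may assume that $H$ is even. Otherwise, give zero cost to a step of smallest delay and ignore it, which retains two thirds of both $H$ and $\Lambda$.

Costs are described by signs $\xi^k_h\in\{\pm1\}$. At step $h$ of episode $k$, track $\xi^k_h$ costs $0$ and the other track costs $1$. At step $1$, the track is the action taken. Put $\Xi^k=\sum_h\xi^k_h$ and $m^k=\mathbb E[\pi^k_1(+|s_{\rm init})-\pi^k_1(-|s_{\rm init})]$. For fixed signs,
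$$2\,\mathbb E[R_K]=\Big|\sum_k\Xi^k\Big|-\sum_km^k\Xi^k. \tag{1}$$

If each episode uses one independent uniform sign at all steps, (1) and Khintchine's inequality give regret at least $H\sqrt{K/8}$. This proves Theorem 3.3 when $\Lambda<H$, so assume $\Lambda\ge H$.

**Parameters.** Set
$$W=\lceil\sqrt{HK\Lambda}\,\rceil,\qquad M=1280HW,\qquad L=4\max_hd_h,\qquad K_0=2\lfloor K/4\rfloor,$$
and $\mathcal K=\{k:K_0+L<k\le K\}$. For $C$ large enough, the condition on $K$ implies
$$HL\le W,\qquad 8HM\le K,\qquad |\mathcal K|\ge0.4K .$$

**The prefix.** Any even totals $\sum_{k\le K_0}\xi^k_h\in[-K_0,K_0]$, one for each $h$, can be produced so that $\Xi^1,\dots,\Xi^{K_0}$ are all nonnegative or all nonpositive.

To see this, arrange the $K_0$ episodes on a circle. Give each step its required number of plus signs consecutively, starting where the previous step stopped. The numbers of plus signs in different episodes then differ by at most one. Since $H/2$ is an integer, they are all at least $H/2$ or all at most $H/2$.

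Every instance below starts with such a prefix. The totals we request are feasible because $8HM\le K$.

**Hiding the counters.** Let $z^k_h=\lfloor\frac12\sum_{j<k-d_h}\xi^j_h\rfloor$. Given $k$, this integer determines the multiset received at step $h$. Hence $m^k=f_k(z^k)$ for some $f_k:\mathbb Z^H\to[-1,1]$, extended by zero to impossible arguments.

For $b\in\mathbb Z$, define a random vector $Z(b)$. Its coordinates $Z_2,\dots,Z_H$ are independent and uniform on $\{1,\dots,M\}$, and $Z_1=b-\sum_{h\ge2}Z_h$. Let $F_k(b)=\mathbb E f_k(Z(b))$.

For $o\in\mathbb Z^H$, the vectors $Z(b)+o$ and $Z(b+\sum_ho_h)$ have the same sum. The laws of their last $H-1$ coordinates are within total variation $\|o\|_1/M$. Therefore
$$\Big|\mathbb E f_k(Z(b)+o)-F_k\Big(b+\sum_ho_h\Big)\Big|\le\frac{2\|o\|_1}M. \tag{2}$$
Finally, measure the learner's failure to follow a clear leader by
$$e_k=\frac1W\sum_{2W<|b|<6W}\big(1-\operatorname{sgn}(b)F_k(b)\big)\ge0 .$$

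### A.2 Proof of the main theorem

*Proof of Theorem 3.3.* Let $R$ be the learner's largest expected regret over all sign sequences. Suppose that $R\le W/2240$. Lemma A.1 below gives $\sum_{k\in\mathcal K}e_k\le0.1K$, so $\sum_{k\in\mathcal K}(\frac12-e_k)\ge0.1K$. Lemma A.2 then gives
$$2R\ge\frac{HK\Lambda}{80W}-\frac{H^2LK}M-2HL\ge\frac{HK\Lambda}{160W}\ge\frac W{640}.$$
The second inequality uses $L\le4\Lambda$ and $K\ge2560W$. The third uses $W^2\le4HK\Lambda$.

This contradicts $R\le W/2240$. Since $\Lambda\ge H$ implies $W\ge H\sqrt{K\bar d_1/2}$, the theorem follows. ∎

### A.3 Bound on the errors $e_k$

**Lemma A.1.** $\sum_{k\in\mathcal K}e_k\le112KR/W+28KW/M$.

*Proof.* Let $P=\lceil2HK/W\rceil\le4HK/W$. Fix $b\in\{1,\dots,7W\}$ and a residue $\tau$ modulo $P$. Use the prefix with totals $2Z(b)$. After it, set $\xi^k_h=(-1)^{k+h}$, except that all signs are $+1$ when $k\equiv\tau\pmod P$.

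Every $\Xi^k$ is nonnegative, and the exceptional episodes have $\Xi^k=H$. In an exceptional episode $k\in\mathcal K$, we have $z^k=Z(b)+o^k$. Since $k$ determines $\tau$, the vector $o^k$ depends only on $k$. It satisfies $\|o^k\|_1\le H(K/P+2)\le W$. By (1) and (2),
$$2R\ge H\sum_{k\in\mathcal K,\ k\equiv\tau}\Big(1-F_k\Big(b+\sum_ho^k_h\Big)-\frac{2W}M\Big).$$

Sum over $\tau$ and $b$. For each $k$, the arguments of $F_k$ cover all integers in $(2W,6W)$, and every term $1-F_k$ is nonnegative. Hence
$$\sum_{k\in\mathcal K}\frac1W\sum_{2W<b<6W}(1-F_k(b))\le\frac{14PR}H+\frac{14KW}M .$$
Replacing $b$ by $-b$ and the exceptional signs by $-1$ bounds the negative range in the same way. Add the two bounds. ∎

### A.4 Bound on the regret under oscillation

**Lemma A.2.** $2R\ge\frac{H\Lambda}{8W}\sum_{k\in\mathcal K}(\frac12-e_k)-\frac{H^2LK}M-2HL$.

*Proof.* Let $b=U+U'$, where $U$ and $U'$ are independent and uniform on $\{-4W,\dots,4W-1\}$ and $\{0,\dots,W-1\}$. Put $\bar F_k(x)=\mathbb E F_k(b+x)$. For integers $0\le x<W$, telescoping over $U$ gives
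$$\bar F_k(x+1)-\bar F_k(x)=\frac{\mathbb E\big[F_k(U'+x+4W)-F_k(U'+x-4W)\big]}{8W}\ge\frac{2-e_k}{8W}. \tag{3}$$

*The instance.* Let $g(t)$ be the distance from $t$ to $2L\mathbb Z$. It has the same parity as $t$. Draw an independent phase $\omega$ uniformly from $\{0,2,\dots,2L-2\}$. Use the prefix with totals $2Z_h(b)+g(K_0+\omega)$. Afterwards, give every step the sign $g(k+\omega)-g(k-1+\omega)$.

Fix $k\in\mathcal K$, and let $t\in\{-L,\dots,L-1\}$ be congruent to $k-1+\omega$ modulo $2L$. Then $t$ is uniform over the $L$ values of one parity. The current sign is $+1$ exactly when $t\ge0$, and
$$z^k_h=Z_h(b)+\lfloor g(t-d_h)/2\rfloor .$$
Write $X(t)=\sum_h\lfloor g(t-d_h)/2\rfloor$. It lies in $[0,HL/2]\subseteq[0,W]$.

*Pairing rising and falling phases.* Pair $t$ with $-t$ for $0<t<L$, and pair $0$ with $-L$. The members of a pair have equal parity and opposite current signs. Since $2d_h\le L$, their gaps are
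$$X(-t)-X(t)=\sum_h\min\{t,d_h,L-t\},\qquad X(-L)-X(0)=\sum_h\Big(\frac L2-d_h\Big).$$
All gaps are nonnegative, so the larger value of $X$ always comes with current sign $-1$.

Let $\Delta$ be the sum of the gaps of the relevant parity, divided by $L$. At least $L/4$ of these pairs have $t\in[L/4,3L/4]$, and each such pair has gap $\Lambda$. Thus
$$\Lambda/4\le\Delta\le\Lambda/2+H/2\le\Lambda .$$
Apply (2) to each phase and (3) to each pair:
$$\mathbb E[m^k\Xi^k]\le-H\Delta\,\frac{2-e_k}{8W}+\frac{H^2L}M\le-\frac{H\Lambda}{8W}\Big(\frac12-e_k\Big)+\frac{H^2L}M .$$

*The remaining episodes.* The oscillation changes $\sum_k\Xi^k$ by at most $HL$. By the choice of prefix, $|\sum_k\Xi^k|\ge\sum_{k\le K_0}|\Xi^k|-HL$. Also, $\sum_{k\notin\mathcal K}m^k\Xi^k\le\sum_{k\le K_0}|\Xi^k|+HL$. Substituting these bounds into (1) proves the lemma. ∎

### A.5 Proofs of the propositions

*Proof of Proposition 3.1.* Take one state and actions $\{+,-\}$. At step $h$, action $\xi^k_h$ costs $0$ and the other costs $1$. Let $\xi^k_h$ be constant on consecutive blocks of $B_h=d_h+1$ episodes, with independent uniform signs across blocks and steps.

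The current sign is independent of all received feedback, so the learner pays $\frac12$ per step in expectation. The comparator optimizes each step separately. By Khintchine's inequality,
$$\mathbb E[R_K]=\frac12\sum_h\mathbb E\Big|\sum_k\xi^k_h\Big|\ge\frac12\sum_h\sqrt{\lfloor K/B_h\rfloor B_h^2/2}\ge\frac14\sum_h\sqrt{KB_h}.\qquad∎$$

*Proof of Proposition 3.4.* Run FTRL over occupancy measures on the received costs, with regularizer $\sum_h\eta_h^{-1}\langle q_h,\ln q_h\rangle$. Take $\eta_h=\beta/(d_h+1+\bar d_1)$.

By Pinsker's inequality, the regularizer is $1$-strongly convex for the norm $\|q\|^2=\sum_h\|q_h\|_1^2/\eta_h$. The dual norm is $\|c\|_*^2=\sum_h\eta_h\|c_h\|_\infty^2$.

Let $\tilde q^k$ be the FTRL solution given all costs through episode $k$. By the be-the-leader inequality, the sequence $\tilde q^k$ has regret at most $\sum_h\ln(SA)/\eta_h=2H\bar d_1\ln(SA)/\beta$. The learner lacks at most $d_h+1$ of these costs at step $h$, so strong convexity gives
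$$\langle q^k-\tilde q^k,c^k\rangle\le\Big(\sum_h\eta_h\Big)^{1/2}\Big(\sum_h\eta_h(d_h+1)^2\Big)^{1/2}\le\sqrt{\frac{\beta H}{\bar d_1}}\sqrt{\beta H\bar d_1}=\beta H .$$
Sum over $k$ and choose $\beta=\sqrt{2\bar d_1\ln(SA)/K}$. ∎

## B Step-Wise Consensus for (Tabular) Adversarial MDP

### B.1 The good event

We use the following facts about Bernstein confidence sets (Jin et al., 2020, Lemmas 2 and 4; Jin et al., 2022, Lemma D.12 with undelayed trajectories). Each $\mathcal Q^k$ is a polytope. For any adaptively chosen policies, with probability at least $1-\delta$, we have $p\in\mathcal P^k$ for all $k$ and
$$\text{EST}:=\sum_{k,h}\|u^k_h-q^k_h\|_1=\tilde O(H^2S\sqrt{AK}+H^3S^3A).$$

Take $\delta=1/(HSAK)$. For the analysis, replace $\mathcal P^k$ by $\{p\}$ whenever $p\notin\mathcal P^k$. This changes the expected regret and $\mathbb E[\text{EST}]$ by $O(1)$. We may therefore assume that, surely,
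$$q^*\in\mathcal Q^k,\qquad q^k\le u^k,\qquad x^k\le u^k .$$
With known transitions, $x^k=q^k=u^k$ and $\text{EST}=0$.

### B.2 Proof of the main theorem

**Lemma B.1.** *Let $x$ minimize $\sum_hw_h\mathrm{KL}(x_h\|y_h)$ over a compact convex set of tuples of distributions, where $w_h>0$ and $y_h>0$. Every $q$ in the set satisfies*
$$\sum_hw_h\big[\mathrm{KL}(q_h\|x_h)-\mathrm{KL}(q_h\|y_h)+\mathrm{KL}(x_h\|y_h)\big]\le0 .$$

*Proof.* This is the usual Pythagorean inequality. The derivative of the objective at $x$ in direction $q-x$ is nonnegative. It would be $-\infty$ if $q$ put mass outside the support of $x$. Hence it equals $\sum_hw_h\langle q_h-x_h,\ln(x_h/y_h)\rangle$, which is the negative of the displayed sum. ∎

*Proof of Theorem 4.1.* The potential $\Phi=\sum_h\mathrm{KL}(q^*_h\|y_h)/\eta_h$ is nonnegative and initially at most $\sum_h\ln(SA)/\eta_h$. Let $y^k_h$ be the value of $y_h$ at the start of episode $k$. By convexity of $\mathrm{KL}$ and Lemma B.1, averaging in episode $k$ lowers $\Phi$ by at least
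$$\text{GAIN}^k=\sum_hw^k_h\mathrm{KL}(x^k_h\|y^k_h).$$

Now fix $h$ and omit it from the notation. Let $i_j$ be the pair visited at this step in episode $j$, and define
$$\psi_j(y)=\Big(1-\frac{y(i_j)}{u^j(i_j)}\Big)_+ .$$
Let $\rho^j$ be the value of $y$ just before the cost of episode $j$ is processed. Put $\ell=c^j(i_j)/\max\{u^j(i_j),\rho^j(i_j)\}$. Using $\ln(1-v)\le-v$ and $1-e^{-v}\ge v-v^2/2$, this arrival changes $\Phi$ by
$$q^*(i_j)\ell+\frac1\eta\ln\big(1-\rho^j(i_j)(1-e^{-\eta\ell})\big)\le\frac{q^*(i_j)c^j(i_j)}{u^j(i_j)}-c^j(i_j)+\frac\eta{2u^j(i_j)}+\psi_j(\rho^j).$$

Given the earlier episodes, $i_j$ has law $q^j\le u^j$. The first three terms on the right thus have conditional expectation at most $\langle q^*-q^j,c^j\rangle+\eta SA/2$.

Let $\text{DRIFT}_h=\sum_j\psi_j(\rho^j)$. Summing all changes of $\Phi$ gives
$$\mathbb E[R_K]\le\sum_h\Big(\frac{\ln(SA)}{\eta_h}+\frac{\eta_hSAK}2+\mathbb E[\text{DRIFT}_h]\Big)-\sum_k\mathbb E[\text{GAIN}^k].$$
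By Lemma B.2 below, this is at most
$$\sum_h\Big(\frac{\ln(SA)}{\eta_h}+2\eta_h(SAK+D_h)\Big)+\mathbb E[\text{EST}].$$
Substituting $\eta_h$ completes the proof. ∎

### B.3 Bound on DRIFT

**Lemma B.2.** *For every $h$,*
$$\mathbb E[\text{DRIFT}_h]\le\sum_k\mathbb E\big[w^k_h\mathrm{KL}(x^k_h\|y^k_h)+\|u^k_h-q^k_h\|_1\big]+\eta_h(SAK+2D_h).$$

*Proof.* Omit $h$, except in $D_h$. Note that $\sum_k(\sigma^k-1)\le D_h$.

We use two pathwise inequalities. First, any move from $y$ to $y'$ satisfies
$$\psi_j(y')-\psi_j(y)\le\frac{(y(i_j)-y'(i_j))_+}{\max\{u^j(i_j),y(i_j)\}}. \tag{4}$$
This is immediate if $y(i_j)\le u^j(i_j)$. Otherwise $\psi_j(y)=0$ and $\psi_j(y')\le(1-y'(i_j)/y(i_j))_+$.

Second, let $\Gamma_{jl}=1/u^{\max\{j,l\}}(i_j)$ if $i_j=i_l$, and $\Gamma_{jl}=0$ otherwise. For every positive $y$,
$$\frac{\mathbb I\{i_j=i_l\}\;y(i_j)}{\max\{u^j(i_j),y(i_j)\}\,\max\{u^l(i_j),y(i_j)\}}\le\Gamma_{jl}. \tag{5}$$
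The right side does not involve $y$. Conditioning on all episodes before $\max\{j,l\}$ shows that $\mathbb E\Gamma_{jl}\le1$ for $j\ne l$, and $\mathbb E\Gamma_{jj}\le SA$.

We split $\psi_j(\rho^j)$ into its initial value $\psi_j(y^j)$, its changes under averaging, and its changes under other arrivals.

*Initial values.* Given the past, $\psi_k(y^k)$ has expectation at most
$$\sum_i(u^k(i)-y^k(i))_+\le\|u^k-x^k\|_1+\mathrm{TV}(x^k,y^k).$$
Both $x^k$ and $q^k$ are distributions below $u^k$, so $\|u^k-x^k\|_1=\|u^k-q^k\|_1$. By Pinsker's inequality and AM–GM,
$$\mathrm{TV}(x^k,y^k)\le\tfrac12w^k\mathrm{KL}(x^k\|y^k)+\tfrac12\eta\sigma^k .$$

*Averaging.* Let $J$ be the deterministic set of $\sigma^k$ episodes pending in episode $k$. Put
$$G(i)=\sum_{j\in J}\frac{\mathbb I\{i_j=i\}}{\max\{u^j(i),y^k(i)\}} .$$
By (4) and AM–GM, averaging increases $\sum_{j\in J}\psi_j$ by at most
$$\alpha^k\sum_i(y^k(i)-x^k(i))_+G(i)\le\alpha^k\sum_i\Big(\frac{(y^k(i)-x^k(i))_+^2}{4\eta y^k(i)}+\eta y^k(i)G(i)^2\Big).$$
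Since $x\ln(x/y)-x+y\ge(y-x)_+^2/(2y)$, the first part is at most $\frac12w^k\mathrm{KL}(x^k\|y^k)$. By (5), the second is at most $\alpha^k\eta\sum_{j,l\in J}\Gamma_{jl}$. Its expectation is at most $\frac12\eta(SA+\sigma^k-1)$.

*Other arrivals.* Processing episode $l$ can decrease only $y(i_l)$. The decrease is at most $\eta y(i_l)/\max\{u^l(i_l),y(i_l)\}$. By (4) and (5), each other pending $\psi_j$ increases by at most $\eta\Gamma_{jl}$.

Each unordered pair of simultaneously pending episodes contributes once, when the first of the two is processed. There are $\sum_k(\sigma^k-1)\le D_h$ such pairs. Their expected contribution is at most $\eta D_h$.

Adding the three contributions proves the lemma. ∎

## C Step-Wise Consensus for Adversarial MDP with Linear $Q$-function

Since $p$ is known, we discard unreachable pairs. Let $\iota=\ln(2nAH^2)$, and let $\pi_0$ be the uniform policy.

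### C.1 Features and initial distributions

The next lemma builds on the idea of Weisz et al. (2023) of ignoring states where the action does not matter.

**Lemma C.1.** *From $p$ and $\phi$ one can construct features $\varphi_h\in\mathbb R^{2n}$ and positive distributions $\mu_h$ with two properties. Every $c^k_h$ is linear in $\varphi_h$. Some best fixed policy satisfies $\mathrm{KL}(q^*_h\|\mu_h)\le\iota$ for all $h$.*

*Proof.* Let $\varphi_h(s,a)$ concatenate $\phi_h(s,a)$ with the expected next feature vector under $p$ and $\pi_0$, taken as zero at $h=H$. The Bellman equation of $\pi_0$ shows that $c^k_h$ is linear in $\varphi_h$.

Call $(s,h)$ *active* if $Q^\pi_h(s,\cdot;c)$ is nonconstant for some policy $\pi$ and some cost function $c$ satisfying Assumption 2.1. By backward induction, changing a policy at inactive states changes no value. We may therefore take $\pi^*$ uniform at those states.

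Fix an active $(s,h)$, with witnesses $\pi,c$ and two actions of different value. Consider two policies that follow $\pi_0$ before step $h$ and $\pi$ from then on, except that at $(s,h)$ each takes one of these actions. For $t<h$, the difference of their $Q_t$-functions is a nonzero multiple of
$$G_t(s',a')=\Pr\nolimits^{\pi_0}[s_h=s\mid s_t=s',a_t=a'] .$$
Hence $G_t$ is linear in $\phi_t$. Telescoping over steps, as in the value difference lemma, gives for every policy $\pi'$
$$q^{\pi'}_h(s)=q^{\pi_0}_h(s)+\sum_{t<h}\sum_{s',a'}q^{\pi'}_t(s')\big(\pi'_t(a'|s')-\tfrac1A\big)G_t(s',a').$$
So each active visit probability is a linear function of the same vector
$$\Psi(\pi')=\Big(1,\ \Big(\sum_{s',a'}q^{\pi'}_t(s')\big(\pi'_t(a'|s')-\tfrac1A\big)\phi_t(s',a')\Big)_{t<H}\Big),$$
whose dimension is at most $nH$.

Every compact set spanning an $m$-dimensional space contains $m$ points that express all its elements with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2008). Hence there are policies $\pi_1,\dots,\pi_m$, with $m\le nH$, such that $q^{\pi'}_h(s)\le\sum_lq^{\pi_l}_h(s)$ for all $\pi'$ and all active $(s,h)$.

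Let $\pi_{l,t}$ follow $\pi_l$ before step $t$ and $\pi_0$ from step $t$ on. Split the trajectories of $\pi^*$ by their last active step $t\le h$, if there is one. At that step $\pi^*\le A\pi_0$, and at the later steps up to $h$ the two policies agree. Therefore
$$q^*_h\le q^{\pi_0}_h+A\sum_{t\le h}\sum_{l=1}^mq^{\pi_{l,t}}_h .$$
The right side is positive and has mass at most $2nAH^2$. Normalize it to obtain $\mu_h$. ∎

### C.2 The algorithm

If $\iota>Kn$, the bound of Theorem 5.1 exceeds $HK$ and there is nothing to prove. Otherwise set $\eta_h=\frac12\sqrt{\iota/(K(n+d_h))}\le\frac12$.

> **Algorithm 2: Step-Wise Consensus (Linear $Q$-function)**
>
> **Initialization:** for each $h$, cut the episodes into blocks of length $d_h+1$, the last possibly shorter. Each block has a reference distribution. The first two blocks use $\mu_h$.
>
> 1. In episode $k$, let $y_h$ and $B_h$ be the reference and length of the current block of step $h$. Play the occupancy measure $q^k$ that minimizes $\sum_h\mathrm{KL}(q_h\|y_h)/(\eta_hB_h)$.
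> 2. When all step-$h$ costs of a block have arrived, start from its reference $z=y$. Process its episodes in order by $z^{k+1}\propto z^ke^{-\eta_h\ell^k}$, with $\ell^k$ defined below. Call the result $z^+$.
> 3. Give the block two places later the reference $y'=\frac12z^++\frac1{2B}\sum_kq^k_h$, where the sum runs over the $B$ episodes just processed.

The intervening block ensures that $y'$ is ready in time. This interleaving follows Weinberger & Ordentlich (2002).

To define $\ell^k$, omit $h$ and let $i_k$ be the visited pair. Put $\Sigma=\sum_iq^k(i)\varphi(i)\varphi(i)^\top$, with pseudo-inverse $\Sigma^+$, and
$$\hat c(i)=\varphi(i)^\top\Sigma^+\varphi(i_k)\,c^k(i_k),\qquad\lambda(i)=\varphi(i)^\top\Sigma^+\varphi(i),\qquad r(i)=\frac{q^k(i)}{\max\{q^k(i),z^k(i)\}} .$$
The estimator is
$$\ell^k(i)=r(i)\;\mathbb I\{\eta\lambda(i)\le\tfrac12\}\Big(\max\Big\{\hat c(i),-\frac1{2\eta}\Big\}-\eta\lambda(i)\Big).$$
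Here $r$ is DAPO's ratio applied to occupancy measures. The bonus $\eta\lambda$ and the control of negative values follow ideas of Luo et al. (2021) and Dai et al. (2023).

### C.3 Proof of the main theorem

*Proof of Theorem 5.1.* Fix a step and one of its blocks, with length $B$ and reference $y$. With $k$ ranging over the block, let
$$\tau=\frac1B\sum_k\mathbb E\,\mathrm{TV}(q^k,y),\qquad v=\max_k\sqrt{\mathbb E\,\mathrm{KL}(y\|z^k)/2}.$$
By Pinsker's and Jensen's inequalities, $\mathbb E\,\mathrm{TV}(y,z^k)\le v$.

Apply Lemma C.2 below with $\nu=y$, and use $\langle y-q^k,c^k\rangle\le\mathrm{TV}(q^k,y)$. This gives $2v^2\le\eta B(2\tau+v+10\eta n)$. By AM–GM, $v\le\frac12(2\tau+v+10\eta n)+\frac14\eta B$, so
$$v\le2\tau+10\eta n+\eta B/2 .$$
Applying the lemma again with $\nu=q^*$ yields
$$\mathbb E\sum_k\langle q^k-q^*,c^k\rangle\le\frac1\eta\mathbb E\big[\mathrm{KL}(q^*\|y)-\mathrm{KL}(q^*\|z^+)\big]+B\big(3\tau+20\eta n+\eta B/2\big). \tag{6}$$

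Define
$$\Pi^k=\frac{\mathrm{KL}(q^*\|q^k)-\mathrm{KL}(q^*\|y)+\mathrm{KL}(q^k\|y)}{\eta B}.$$
By convexity, $2\mathrm{KL}(q^*\|y')\le\mathrm{KL}(q^*\|z^+)+\frac1B\sum_k\mathrm{KL}(q^*\|q^k)$. By Pinsker's and Jensen's inequalities, $\frac1B\sum_k\mathbb E\,\mathrm{KL}(q^k\|y)\ge2\tau^2$. Hence the right side of (6) is at most
$$\frac2\eta\mathbb E\big[\mathrm{KL}(q^*\|y)-\mathrm{KL}(q^*\|y')\big]+\mathbb E\sum_k\Pi^k+\Big(3B\tau-\frac{2\tau^2}\eta\Big)+\eta B\Big(20n+\frac B2\Big).$$
The third term is at most $\frac98\eta B^2$.

Now sum over blocks and steps. In each episode, the terms $\Pi^k$ of the $H$ steps have nonpositive sum, by Lemma B.1. The first term telescopes separately over odd and even blocks. Lemma C.1 then gives
$$\mathbb E[R_K]\le\sum_h\Big(\frac{4\iota}{\eta_h}+22\eta_hK(n+d_h)\Big)=19\sum_h\sqrt{K(n+d_h)\iota}.\qquad∎$$

### C.4 Bound on one update

**Lemma C.2.** *Let $\mathbb E_k$ condition on the trajectories before episode $k$. For any distribution $\nu$ determined by them,*
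$$\mathbb E_k\big[\mathrm{KL}(\nu\|z^{k+1})\big]-\mathrm{KL}(\nu\|z^k)\le\eta\big(\langle\nu-q^k,c^k\rangle+\mathrm{TV}(q^k,z^k)+10\eta n\big).$$

*Proof.* Although $z^k$ is computed later, it depends only on episodes before $k$. So $z^k$, $r$ and $\lambda$ are fixed under $\mathbb E_k$.

On the support of $q^k$, linearity gives $\mathbb E_k\hat c=c^k$ and $\mathbb E_k\hat c^2\le\lambda$. Off this support, $r=0$. Also, $\langle q^k,\lambda\rangle=\operatorname{rank}\Sigma\le2n$.

Truncation raises $\hat c$ by $(-\hat c-\frac1{2\eta})_+\le\eta\hat c^2/2$. Where the indicator vanishes, $c^k-2\eta\lambda\le0$. Thus, coordinate-wise,
$$r(c^k-2\eta\lambda)\le\mathbb E_k\ell^k\le c^k,\qquad\mathbb E_k(\ell^k)^2\le3r\lambda,\qquad\eta\ell^k\ge-1 .$$

Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the change in relative entropy is at most
$$\eta\langle\nu-z^k,\ell^k\rangle+\eta^2\langle z^k,(\ell^k)^2\rangle .$$
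Take expectations and use $rz^k=\min\{q^k,z^k\}$. The result is at most
$$\eta\big(\langle\nu,c^k\rangle-\langle\min\{q^k,z^k\},c^k\rangle+5\eta\langle q^k,\lambda\rangle\big).$$
Finally, $\langle q^k-\min\{q^k,z^k\},c^k\rangle\le\mathrm{TV}(q^k,z^k)$. ∎
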